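# Structured Perceptron with Invalid Updates: A Sharp Threshold on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Fayong and Guo (2012) proved that on data with margin $\delta$ and diameter $R$, the structured perceptron makes at most $R^2/\delta^2$ updates under any search procedure, provided every update is *valid*, meaning that it fixes a violation. We determine how far "every" can be relaxed. On separable data, the perceptron still converges if the fraction of invalid updates stays below any constant smaller than $p^*=2\delta/(R+\delta)$, and we bound the number of updates in closed form. For $R\ge10\delta$ and every beam width, we construct beam-separable datasets that match both results. At fraction exactly $p^*$, training can run forever. Below $p^*$, the bound is attained within a factor $1-6\delta/R$, and its logarithm diverges like $(1-p/p^*)^{-1/2}$ as the fraction $p$ approaches $p^*$. In the same range of $R/\delta$, with at least three features, neither decaying step sizes with divergent sum nor a continuous homogeneous link function can raise the threshold.

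## 1 Introduction

The structured perceptron (Collins, 2002) is often trained with beam search, which may discard the correct output even when the model prefers it. The resulting update promotes an output that already outscores its rival. Huang, Fayong and Guo (2012), henceforth HFG, call such an update *invalid*. They showed that the classical convergence proof survives inexact search when invalid updates never occur. This justifies early update (Collins and Roark, 2004) and their own max-violation method.

Their theory treats two extremes. The convergence theorem allows no invalid updates, while in their non-convergent example all but the first two updates are invalid. Their experiments lie in between: the measured percentage of invalid updates falls toward zero in tagging, where the standard update works, and levels off near one half in parsing, where it fails (HFG, Figure 5). This raises a question that the theory leaves open. What percentage of invalid updates can the perceptron survive, and at what cost in training time?

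We answer both parts in the worst case. The positive results need only ordinary separability and hold for any search procedure. The constructions assume $R\ge10\delta$, exist for every beam width, and satisfy beam separability, the strongest of HFG's conditions.

- A run that does not converge must have a limiting (lim sup) fraction of invalid updates of at least $p^*=2\delta/(R+\delta)$. If each update is invalid by a normalized amount at most $\varepsilon$, the bound becomes an explicit $p^*(\varepsilon)\ge p^*$ (Section 3.1).

- The constant $p^*$ is exact. With two features and two distinct sentences, the standard update can run forever while the invalid fraction never exceeds $p^*$. Search errors on a single sentence then cause $(R+\delta)/2\delta$ mistakes per pass on average (Section 3.2).

- For every fraction $p<p^*$, we determine the worst-case number of updates within a factor $1-6\delta/R$. It is $R^2/\delta^2$ in the limit $p\to0$ and grows faster than any power of $1/(p^*-p)$ near the threshold (Section 4).

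- For $\varepsilon\ge2\delta/R$ and at least three features, $p^*(\varepsilon)$ is also exact. No learner in a family that includes decaying step sizes, fixed preconditioners and $\ell_q$-norm perceptrons has a higher threshold (Section 5).

## 2 Structured Perceptron and Invalid Updates

For an input $x$ with correct label $y$ and a rival label $z$, write $\Delta\mathbf\Phi(x,y,z)=\mathbf\Phi(x,y)-\mathbf\Phi(x,z)$. The perceptron with **standard update** starts from $\mathbf w=\mathbf 0$ and cycles through the data. Whenever the search returns $z\ne y$, it adds $\Delta\mathbf\Phi(x,y,z)$ to $\mathbf w$. It **converges** when a whole pass makes no mistake.

We rescale the features so that $R=1$, and put
$$\gamma=\delta/R=\cos\alpha\in(0,1),\qquad Q=\sqrt{1-\gamma^2}=\sin\alpha .$$
For a unit vector $\mathbf u$, let
$$K=\{\Delta:\ \|\Delta\|\le1,\ \mathbf u\cdot\Delta\ge\gamma\}.$$

**Definition 1** (after HFG). A dataset is **$\gamma$-separable** if, for some $\mathbf u$, the set $K$ contains $\Delta\mathbf\Phi(x,y,z)$ for every example $(x,y)$ and wrong label $z$. It is **$\gamma$-beam separable** if $K$ also contains $\Delta\mathbf\Phi(x,y_{[1:i]},z_{[1:i]})$ for every wrong prefix $z_{[1:i]}$.

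**Definition 2.** A **run** is a finite or infinite sequence $\Delta_0,\Delta_1,\dots\in K$, with weights $\mathbf w_t=\sum_{i<t}\Delta_i$. Update $t$ is **valid** if $\mathbf w_t\cdot\Delta_t\le0$, and **invalid** otherwise. Its **size** is $v_t=\mathbf w_t\cdot\Delta_t/\|\mathbf w_t\|$ if it is invalid, and $v_t=0$ if it is valid. We write $I_t$ for the number of invalid updates among the first $t$. The **invalid rate** of an infinite run is $\limsup_t I_t/t$.

On $\gamma$-separable data, the standard updates form a run whatever search is used, and training converges exactly when that run is finite. Every run satisfies
$$\|\mathbf w_t\|\ge\mathbf u\cdot\mathbf w_t\ge\gamma t. \tag{1}$$

HFG's Theorem 2 says that a run with no invalid update has length at most $1/\gamma^2$. A routine extension of its proof gives $\|\mathbf w_t\|\le\sqrt t+I_t$, so an infinite run has invalid rate at least $\gamma$. For small $\gamma$ this turns out to be about half of the true threshold.

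Our constructions use two kinds of sentences, both with features that depend only on the word and the last two tags. Beam search of width $b$ keeps the $b$ best prefixes at each position. Ties are broken by a fixed order on tags, in which we always place the correct tag last.

**Lemma 1.** *Let $b\ge1$ and $\mathbf G,\Delta\in K$. Each of the following sentences exists and has all its prefix and full difference vectors in $K$.*

1. *A sentence $x[\Delta]$ on which search is exact. It is mislabeled if and only if $\mathbf w\cdot\Delta\le0$, and the standard update is then $\Delta$.*
2. *A sentence $x[\mathbf G,\Delta]$ that width-$b$ beam search mislabels whenever $\mathbf w\cdot\mathbf G\le0$. The standard update is then $\Delta$.*

*Proof.* Give all correct prefixes the feature vector $\mathbf 0$. The sentence $x[\Delta]$ has one word and one wrong tag, with features $-\Delta$.

The sentence $x[\mathbf G,\Delta]$ has two words. The first word has $b$ wrong tags, each with features $-\mathbf G$. The second word has a single tag, and the transition to it from a wrong tag has features $\mathbf G-\Delta$. The difference vectors are therefore $\mathbf G$ and $\Delta$. If $\mathbf w\cdot\mathbf G\le0$, the wrong tags fill the beam at the first position. □

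Different sentences use different words, so their features can be chosen independently.

## 3 Not Every Update Needs a Violation

### 3.1 Convergence Below the Threshold

We first measure how much an invalid update can turn $\mathbf w$ away from $\mathbf u$.

**Definition 3.** The **harm** of an update of size $v=\cos\chi$, where $\chi\in[0,\pi/2]$, is
$$h(v)=v\big(\gamma v+Q\sqrt{1-v^2}\big)=\cos\chi\,\cos(\alpha-\chi)=\tfrac12\big(\gamma+\cos(\alpha-2\chi)\big).$$

The harm increases from $h(0)=0$ to its maximum $(1+\gamma)/2$, reached at $v^*=\cos(\alpha/2)$. For $\varepsilon\in(0,1]$, define
$$p^*(\varepsilon)=\frac{\gamma}{h(\min\{\varepsilon,v^*\})},\qquad p^*=p^*(1)=\frac{2\gamma}{1+\gamma}=\frac{2\delta}{R+\delta}.$$

**Lemma 2.** *For $t\ge1$, with $\hat{\mathbf w}_t=\mathbf w_t/\|\mathbf w_t\|$,*
$$\mathbf u\cdot\Delta_t-(\mathbf u\cdot\hat{\mathbf w}_t)\,v_t\ \ge\ \gamma-h(v_t).$$

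*Proof.* For a valid update this is the margin condition. For an invalid one, pad $\Delta_t$ with one new coordinate to make it a unit vector. It then makes an angle $\alpha'\le\alpha$ with $\mathbf u$ and an angle $\chi=\arccos v_t$ with $\hat{\mathbf w}_t$.

The triangle inequality for angles gives $\mathbf u\cdot\hat{\mathbf w}_t\le\cos(\alpha'-\chi)$. So the left side is at least
$$\cos\alpha'-\cos(\alpha'-\chi)\cos\chi=-\sin(\alpha'-\chi)\sin\chi\ \ge\ -\sin(\alpha-\chi)\sin\chi=\gamma-h(v_t).\qquad\square$$

**Theorem 1** (threshold). *Every infinite run satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}h(v_t)\ge\gamma .$$
*In particular, its invalid rate is at least $p^*$. If all its updates have size at most $\varepsilon$, its invalid rate is at least $p^*(\varepsilon)$.*

*Proof.* We have
$$\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t\|^2+2\|\mathbf w_t\|v_t+1\le\Big(\|\mathbf w_t\|+v_t+\frac1{2\|\mathbf w_t\|}\Big)^2 .$$
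Define $M_1=1$ and $M_{t+1}=M_t+v_t+1/(2\gamma t)$. By (1) and induction,
$$\gamma t\le\|\mathbf w_t\|\le M_t\le\big(1+\tfrac1{2\gamma}\big)t .$$
Let $z_t=\mathbf u\cdot\mathbf w_t/M_t$, so that $0<z_t\le\mathbf u\cdot\hat{\mathbf w}_t\le1$. Lemma 2 gives
$$\mathbf u\cdot\Delta_t-z_t(M_{t+1}-M_t)\ge\gamma-h(v_t)-\frac1{2\gamma t}.$$
Summing over $1\le t<T$ yields
$$M_T(z_T-\bar z_T)\ge\gamma(T-1)-\sum_{t<T}h(v_t)-O(\log T),$$
where
$$\bar z_T=\frac{1}{M_T}\Big(M_1z_1+\sum_{1\le t<T}(M_{t+1}-M_t)z_t\Big).$$

Suppose the first claim fails. Then the right side of the summed inequality grows linearly in $T$. Since $M_T=O(T)$, there is $\lambda>0$ with $z_T\ge\bar z_T+\lambda$ for all large $T$.

But $\bar z_T$ is a weighted average of $z_1,\dots,z_{T-1}$ whose total weight $M_T$ tends to infinity. Hence $\liminf\bar z_T\ge\liminf z_T$, and so $\liminf z_T\ge\liminf z_T+\lambda$. This is impossible for a bounded sequence.

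The remaining claims follow from $\sum_{t<T}h(v_t)\le I_T\,h(\min\{\varepsilon,v^*\})$. □

### 3.2 Non-Convergence at the Threshold

HFG's non-convergent example has invalid rate 1. It is also not beam separable, since two of its prefix differences are $(1,0)$ and $(-1,0)$. The next example is beam separable and has the smallest invalid rate that Theorem 1 permits.

**Theorem 2** (non-convergence at $p^*$). *For every $\gamma\le1/10$ and every beam width, there is a $\gamma$-beam separable dataset with two features on which the standard update never converges, although $I_t\le p^*t$ for all $t$.*

*Proof.* Let
$$\mathbf u=(u_1,u_2)=\Big(\sqrt{\tfrac{1+\gamma}2},\sqrt{\tfrac{1-\gamma}2}\Big),\qquad k=\frac{u_2^2}{\gamma}=\frac1{p^*}-1,$$
$$\mathbf A=(u_1,-u_2),\qquad\mathbf V=(0,\gamma/u_2),\qquad\mathbf G=(-\gamma/u_1,\,2\gamma/u_2).$$
Each of $\mathbf A,\mathbf V,\mathbf G$ has norm at most 1 and inner product $\gamma$ with $\mathbf u$. The dataset is $x[\mathbf G,\mathbf A]$ followed by $\lfloor k\rfloor+1$ copies of $x[\mathbf V]$.

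Put $n_j=\lfloor jk\rfloor+1$ for $j\ge1$. We claim that after pass $j$,
$$\mathbf w=j\mathbf A+n_j\mathbf V=\big(ju_1,\ (n_j-jk)\gamma/u_2\big).$$
Note that $0<n_j-jk\le1$.

The first pass starts at $\mathbf w=\mathbf 0$ and makes the valid update $\mathbf A$. It then adds $\mathbf V$ until the second coordinate is positive, which takes $n_1$ updates.

If the claim holds after pass $j$, then
$$\mathbf w\cdot\mathbf G\le-j\gamma+\frac{4\gamma^2}{1-\gamma}<0,\qquad\mathbf w\cdot\mathbf A\ge ju_1^2-\gamma>0 .$$
So pass $j+1$ begins with the invalid update $\mathbf A$. Making the second coordinate positive again takes $n_{j+1}-n_j\le\lfloor k\rfloor+1$ valid updates $\mathbf V$, and the dataset has enough copies for this. The claim follows, and training never stops.

The $j$th invalid update has position $j+n_j+1>j(1+k)=j/p^*$ in the run. Hence $I_t\le p^*t$ for all $t$. □

| pass | $\mathbf w$ at start | $\mathbf w\cdot\mathbf G$ | $\mathbf w\cdot\mathbf A$ | updates | invalid |
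|---|---|---|---|---|---|
| 1 | (0, 0) | 0 | 0 | $\mathbf A$, then $6\times\mathbf V$ | 0 of 7 |
| 2 | (11, 2) | −3 | 101 | $\mathbf A$, then $5\times\mathbf V$ | 1 of 6 |
| 3 | (22, 2) | −14 | 222 | $\mathbf A$, then $5\times\mathbf V$ | 1 of 6 |
| $j+1$ | $(11j,2)$ | $8-11j$ | $121j-20$ | $\mathbf A$, then $5\times\mathbf V$ | 1 of 6 |

*Figure 1: An unnormalized integer version of the example, with $\mathbf A=(11,-10)$, $\mathbf V=(0,2)$, $\mathbf G=(-1,4)$ and $\mathbf u\propto(12,11)$. The invalid rate is $1/6$, against a threshold of $p^*=0.166665\ldots$*

Only the first sentence ever suffers a search error, yet every pass mislabels all but at most one of the sentences. Skipping the invalid updates would leave the first sentence wrong forever. Early update, in contrast, converges on this dataset within $1/\gamma^2$ updates (HFG, Theorem 6).

The two theorems also give the exact factor by which the standard update amplifies search errors. Suppose the data are $\gamma$-separable and the search errs on at most a fraction $q$ of the visited examples in the long run. Every invalid update comes from a search error, so by Theorem 1 the lim inf of the mistake rate is at most $q/p^*=q(R+\delta)/2\delta$. The dataset of Theorem 2 attains this value.

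## 4 Convergence Slows Down Near the Threshold

Fix $0<p<p^*$. We now find the longest run that satisfies $I_t\le pt+c$ for all $t$, where $c\ge0$ allows some extra invalid updates. Define $\nu$ and the acute angles $\varphi,\theta_1$ by
$$\nu=\sqrt{1-p},\qquad\cos\varphi=\frac{pQ}{2\gamma\nu},\qquad\sin\theta_1=\gamma\sin\varphi .$$
The inequality $pQ<2\gamma\nu$ is equivalent to $p<\gamma(2-p)$, that is, to $p<p^*$. Put
$$E=e^{(\pi-\varphi-\theta_1)\cot\varphi},\qquad H_c=\frac1{1-p}\Big(c+\frac{\gamma+p}{2\gamma^2}\Big),\qquad U(p,c)=\frac1{2\gamma^2}+\frac{H_cE}{\gamma}.$$

We will show that $U(p,c)$ is the answer, up to a factor $1-6\gamma$ when $\gamma\le1/10$. As $p\to0$ it tends to $1/\gamma^2+c/\gamma$, which for $c=0$ is HFG's bound. As $p\uparrow p^*$ with $\gamma$ and $c$ fixed, we have $\varphi^2\sim2(1-p/p^*)/(1-\gamma)$, and so
$$\ln U(p,c)\sim\pi\sqrt{\frac{1-\gamma}{2\,(1-p/p^*)}} .$$

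| $p/p^*$ | 0 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $U(p,0)\big/(R^2/\delta^2)$ | 1 | 3.9 | 20 | 360 | $2.1\times10^9$ |

*Table 1: Worst-case slowdown in the limit $\gamma\to0$, rounded. In this limit $\cos\varphi=p/p^*$, and the ratio is $\frac12\big(1+(1+2\cos\varphi)\,e^{(\pi-\varphi)\cot\varphi}\big)$.*

### 4.1 The Upper Bound

We follow the run in a plane. Let $\perp$ denote the component orthogonal to $\mathbf u$, and set
$$a(t)=\gamma t-\frac1{2\gamma},\qquad s_t=\|\mathbf w_t^\perp\|,\qquad\rho_t=\sqrt{a(t)^2+s_t^2}.$$
Thus $\rho_0=1/(2\gamma)$. For $\sigma\in[0,1]$, let
$$r_t(\sigma)=\big\|(a(t),s_t)+\sigma(\gamma,Q)\big\| .$$

**Lemma 3.** *Every update satisfies $\rho_{t+1}\le r_t(1)$. A valid update satisfies $\rho_{t+1}\le\rho_t$.*

*Proof.* Membership in $K$ gives $\|\Delta_t^\perp\|\le Q$. Hence $s_{t+1}\le s_t+Q$, which is the first claim.

For a valid update, (1) gives $\mathbf w_t^\perp\cdot\Delta_t^\perp\le-(\mathbf u\cdot\mathbf w_t)(\mathbf u\cdot\Delta_t)\le-\gamma^2t$. Therefore
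$$s_{t+1}^2-s_t^2\le Q^2-2\gamma^2t=a(t)^2-a(t+1)^2.\qquad\square$$

So only invalid updates can increase $\rho$. To bound the increase, define
$$g(z)=\begin{cases}1&z\le\gamma,\\ \gamma z+Q\sqrt{1-z^2}&\gamma\le z\le1,\\ \gamma&z\ge1.\end{cases}$$
This function is continuous, nonincreasing, and locally Lipschitz on $(-\infty,1)$. For $\sigma>0$, the ratio $z=a(t+\sigma)/r_t(\sigma)$ lies in $(-1,1)$, and
$$r_t'(\sigma)=\gamma z+Q\sqrt{1-z^2}\le g(z),\quad\text{with equality if }z\ge\gamma. \tag{2}$$

We compare $\rho$ with a barrier that receives invalid updates continuously at rate $p$. Its main piece is an arc of a spiral.

**Lemma 4** (barrier). *Let $c$ be any real number with $H_c>0$. There is a positive, increasing $C^1$ function $P_c$ on $\{\tau:\rho_0+c+p\tau>0\}$ such that:*

1. $P_c'(\tau)=p\,g\big(a(\tau)/P_c(\tau)\big)$;
2. *$P_c(\tau)\le\rho_0+c+p\tau$, with equality for $\tau\le0$;*
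3. *$P_c(\tau)<a(\tau)$ for $\tau>U(p,c)$.*

*Proof.* Write $H=H_c$, $U=U(p,c)$ and $\bar\tau=1/(2\gamma^2)+H$. We join three pieces.

*For $\tau\le\bar\tau$,* set $P_c(\tau)=\rho_0+c+p\tau=H-p(\bar\tau-\tau)$. Here $a(\tau)=\gamma\big(H-(\bar\tau-\tau)\big)\le\gamma P_c(\tau)$, so $g=1$ and property 1 holds.

*For $\bar\tau\le\tau\le U$,* use the curve
$$X(\theta)=He^{(\theta-\theta_1)\cot\varphi}\,\frac{\sin\theta}{\sin\varphi},\qquad Y(\theta)=\nu He^{(\theta-\theta_1)\cot\varphi}\,\frac{\sin(\theta+\varphi)}{\sin\varphi},\qquad\theta_1\le\theta\le\pi-\varphi .$$
From $\cos^2\theta_1=Q^2+\gamma^2\cos^2\varphi$ we get $\cos\theta_1=Q(2-p)/(2\nu)$. So the curve starts at $(\gamma H,QH)$ and ends at $(HE,0)$. Along it, $X$ increases from $a(\bar\tau)$ to $a(U)$, and the ratio
$$Y/X=\nu(\cos\varphi+\sin\varphi\cot\theta)$$
decreases from $Q/\gamma$ to 0. Before the endpoint,
$$\frac{dY}{dX}=\nu\,\frac{\sin(\theta+2\varphi)}{\sin(\theta+\varphi)}=2\nu\cos\varphi-\nu^2\frac XY=\frac{pQ}\gamma-(1-p)\frac XY. \tag{3}$$
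Let $P_c(\tau)=\sqrt{X^2+Y^2}$, evaluated at the point where $X=a(\tau)$. Then $X/P_c\in[\gamma,1]$, and (3) gives
$$P_cP_c'=\gamma\Big(X+Y\frac{dY}{dX}\Big)=p(\gamma X+QY),$$
which is property 1.

*For $\tau\ge U$,* set $P_c(\tau)=a(U)+p\gamma(\tau-U)$. This satisfies properties 1 and 3.

The pieces agree at the joints, and by property 1 so do their derivatives. Property 2 follows from $g\le1$ and $\bar\tau>0$. □

**Lemma 5** (comparison). *Fix $t$, let $F(\sigma,y)=g(a(t+\sigma)/y)$, and let $q$ be a positive $C^1$ function on $[0,1]$.*

1. *If $q(0)>\rho_t$ and $q'\ge F(\sigma,q)$, then $q(1)>r_t(1)$.*
2. *If $q(0)<\rho_t$, $q'\le F(\sigma,q)$ and $a(t)\ge\gamma\rho_t$, then $q(1)<r_t(1)$.*

*Proof.* By (2), $r_t'\le F(\sigma,r_t)$. In case 2 equality holds. Indeed, $a(t)\ge\gamma\rho_t$ means $Qa(t)\ge\gamma s_t$, and moving in the direction $(\gamma,Q)$ preserves this condition.

In either case, suppose $q$ and $r_t$ first meet at $\sigma_0\in(0,1]$. There $a(t+\sigma_0)/r_t(\sigma_0)<1$, so near the meeting point $F$ is Lipschitz in $y$, with some constant $L$. The gap $d=|q-r_t|$ is then positive and satisfies $d'\ge-Ld$ on an interval just before $\sigma_0$. So it cannot vanish at $\sigma_0$. □

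**Theorem 3** (convergence with invalid updates). *Let $0<p<p^*$ and $c\ge0$. If a run of length $T$ has $I_t\le pt+c$ for all $t\le T$, then $T\le U(p,c)$.*

*Proof.* Fix $c'>c$ and let $\tau_t=(I_t-c)/p$, so that $\tau_t\le t$. We show by induction that $\rho_t<P_{c'}(\tau_t)$.

At the start, $P_{c'}(\tau_0)=\rho_0+c'-c>\rho_0$. A valid update leaves $\tau_t$ unchanged and, by Lemma 3, does not increase $\rho_t$.

For an invalid update, $\tau_{t+1}=\tau_t+1/p$. The inequality $\tau_t+\sigma/p\le t+\sigma$ holds at $\sigma=0$ and $\sigma=1$, and hence in between. Since $g$ is nonincreasing, the function $q(\sigma)=P_{c'}(\tau_t+\sigma/p)$ satisfies
$$q'=g\big(a(\tau_t+\sigma/p)/q\big)\ge F(\sigma,q).$$
Lemmas 3 and 5 give $\rho_{t+1}\le r_t(1)<q(1)=P_{c'}(\tau_{t+1})$.

Finally, $a(T)\le\rho_T<P_{c'}(\tau_T)\le P_{c'}(T)$. So $T\le U(p,c')$ by Lemma 4, and we let $c'\downarrow c$. □

### 4.2 A Matching Lower Bound

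The extremal run makes only valid updates for about $1/(2\gamma^2)$ steps. It then spends its accumulated allowance in one burst, and afterwards makes each invalid update as early as it may.

**Theorem 4** (tightness). *Let $\gamma\le1/10$, $0<p<p^*$ and $c\ge0$. For every beam width, there is a $\gamma$-beam separable dataset with three features on which the standard update keeps $I_t\le pt+c$ throughout, and converges only after at least $(1-6\gamma)\,U(p,c)$ updates.*

*Proof.* **The run.** Work in $\mathbb R^3$. Every update has the form $\gamma\mathbf u+Q\mathbf n$ with $\mathbf n$ a unit vector orthogonal to $\mathbf u$. Thus $\mathbf u\cdot\mathbf w_t=\gamma t$. Call time $t$ *live* if $Qs_t\ge\gamma^2t$. We use two moves at live times.

- A *turn* chooses $\mathbf n$ with $Q\,\mathbf w_t^\perp\cdot\mathbf n=-\gamma^2t$. It is valid, and the computation in Lemma 3 gives $\rho_{t+1}=\rho_t$.
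- A *push*, available for $t\ge1$, chooses $\mathbf n=\mathbf w_t^\perp/s_t$. It is invalid and gives $\rho_{t+1}=r_t(1)$. The next time is again live, because $Q\ge\gamma$.

Let $t_a=\lceil1/(2\gamma^2)+1/(2\gamma)\rceil$. At a live time $t$, push if $t\ge t_a$ and $I_t+1\le p(t+1)+c$, and otherwise turn. Stop at the first time $T$ that is not live. The run respects $I_t\le pt+c$, so $T$ is finite by Theorem 3.

**The dataset.** Take the sentences $x[\mathbf G_t,\Delta_t]$ for $t<T$, in order, where $\mathbf G_t$ is a turn available at time $t$. Since $\mathbf w_t\cdot\mathbf G_t=0$, the first pass reproduces the run. Every $\Delta\in K$ has $\mathbf w_T\cdot\Delta\ge\gamma^2T-Qs_T>0$, so the second pass makes no mistake.

It remains to bound $T$ from below.

**Step 1: the opening turns.** Pushes occur only when $a(t)>0$, so $\rho_t$ never decreases. Hence $s_t^2\ge\rho_0^2-a(t)^2=t-\gamma^2t^2$, which makes every time $t\le Q^2/\gamma^2$ live. Therefore
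$$T>Q^2/\gamma^2\ge t_a. \tag{4}$$
At time $t_a$ we have $\rho_{t_a}=\rho_0$ and $\frac12\le a(t_a)<\frac12+\gamma$. Thus $a(t)\ge\gamma\rho_t$ holds at $t_a$, and both moves preserve it. Using $Q\ge1-\gamma^2$ and $\rho_0-a(t_a)\le s_{t_a}\le\rho_0$, we also get
$$\gamma a(t_a)+Qs_{t_a}\ge\rho_0-a(t_a)-\gamma^2\rho_0>\rho_0-1. \tag{5}$$

**Step 2: staying above a barrier.** Since $H_{c-2}>0$, we may take $P=P_{c-2}$. Now set $\tau_t=(I_t+1-c)/p$. At a live time $t\ge t_a$, the run pushes exactly when $\tau_t\le t+1$.

Let $t_b\ge t_a$ be the time of the first turn from $t_a$ on. It exists because the run cannot end with a push. Each push adds 1 to $\gamma a(t)+Qs_t$, a quantity that is at most $\rho_t$. By (5) and Lemma 4,
$$\rho_{t_b}>\rho_0-1+I_{t_b}=\rho_0+(c-2)+p\tau_{t_b}\ge P(\tau_{t_b}).$$

We claim that $\tau_t>t$ and $\rho_t>P(\tau_t)$ for all $t_b\le t\le T$. Both hold at $t_b$. A turn occurs only when $\tau_t>t+1$, and it changes neither $\tau$ nor $\rho$. During a push, $\tau_t+\sigma/p>t+\sigma$. So $q(\sigma)=P(\tau_t+\sigma/p)$ satisfies $q'\le F(\sigma,q)$, and the second case of Lemma 5 applies. This proves the claim, and in particular $\rho_T>P(T)$.

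**Step 3: the end of the run.** Let $U'=U(p,c-2)$. We show that $T\ge(1-18\gamma^2)U'$, and may assume $T<U'$.

By (4), $a(T)>\gamma T\big(1-1/(2Q^2)\big)\ge0.49\,\gamma T$. Since $T$ is not live, $s_T<\gamma^2T/Q<3\gamma\,a(T)$. Hence
$$P(T)<\rho_T<a(T)\sqrt{1+9\gamma^2}.$$
On the first piece of the barrier we have $P\ge a/\gamma$. So $T$ lies on the spiral piece, at a point where $Y/X<3\gamma$, and this ratio only decreases afterwards.

We have $\nu^2>1-p^*\ge9/11$, so $\nu>0.9$. On the rest of the spiral, (3) therefore gives
$$\frac{d(Y^2)}{dX}\le-2\nu(\nu-6\gamma)X\le-\frac X2 .$$
Thus $X^2+4Y^2$ does not increase, and $a(U')^2\le(1+36\gamma^2)\,a(T)^2$. It follows that $a(T)\ge(1-18\gamma^2)\,a(U')$, and so $T\ge(1-18\gamma^2)U'$.

Finally, $H_{c-2}\ge(1-4\gamma)H_c$, so $U'\ge(1-4\gamma)U(p,c)$. Since $18\gamma^2\le2\gamma$, the theorem follows. □

This dataset has one sentence per update. Theorem 4 thus settles the worst case in terms of $R/\delta$, $p$ and $c$, but does not rule out better bounds that also use the size of the dataset.

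## 5 Other Additive Learners Do No Better

One might hope to tolerate more invalid updates by shrinking the step size or changing the geometry. We now show that this fails for a broad family of learners. The same construction shows that the size-dependent threshold $p^*(\varepsilon)$ is exact.

**Definition 4.** An **additive learner** in $\mathbb R^d$ searches with the weights $\mathbf w_t=f(\mathbf S_t)$, where $\mathbf S_t=\sum_{n<t}\eta_n\Delta_n$ and the $\Delta_n$ are its standard updates. The step sizes $\eta_n$ are fixed in advance, positive and nonincreasing, with $\sum_n\eta_n=\infty$. The link $f$ is continuous, vanishes only at $\mathbf 0$, and satisfies $f(\lambda\mathbf S)=\lambda f(\mathbf S)$ for $\lambda\ge0$. Validity and size are measured against the learner's own $\mathbf w_t$.

The family contains the perceptron, its variants with a fixed invertible preconditioner, and the $\ell_q$-norm perceptrons of Grove et al. (2001).

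**Theorem 5.** *Let $\gamma\le1/10$, $2\gamma\le\varepsilon\le1$, $p>p^*(\varepsilon)$ and $d\ge3$. For every additive learner in $\mathbb R^d$ and every beam width, there is a $\gamma$-beam separable dataset on which the learner mislabels every sentence at every visit, all updates have size at most $\varepsilon$, and the invalid rate is below $p$.*

*Proof.* We may replace $\varepsilon$ by $\min\{\varepsilon,v^*\}$. Let $\chi=\arccos\varepsilon$ and $\psi=\alpha-\chi$. Since $\varepsilon>2\gamma Q=\cos(2\alpha-\pi/2)$, we have $\psi>\pi/2-\alpha$, and hence $\sin\psi>\gamma$.

Fix a unit vector $\mathbf m$ and let $\boldsymbol\omega=f(\mathbf m)/\|f(\mathbf m)\|$. As $d\ge3$, some unit vector $\mathbf e$ is orthogonal to both. Put
$$\mathbf u=\cos\psi\,\mathbf m+\sin\psi\,\mathbf e,\qquad\mathbf A=\cos\chi\,\mathbf m-\sin\chi\,\mathbf e,\qquad\mathbf V=\frac{\gamma}{\sin\psi}\,\mathbf e,\qquad k=\frac{\sin\chi\sin\psi}\gamma .$$
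Then $\mathbf A,\mathbf V\in K$, $\|\mathbf V\|<1$ and $\mathbf A+k\mathbf V=\varepsilon\mathbf m$. Moreover,
$$1+k=\frac{\varepsilon\cos\psi}{\gamma}=\frac1{p^*(\varepsilon)} .$$
Since $k>0$, we can choose $\mu$ with $\gamma/\cos\psi<\mu<\varepsilon$. The vector $\mathbf W=\mu\mathbf m$ is then interior to $K$.

Next we perturb these vectors to make the inequalities strict. For small $\lambda,\lambda'>0$, the vectors $\mathbf A^\circ=(1-\lambda)\mathbf A+\lambda\mathbf W$ and $\mathbf V^\circ=(1+\lambda')\mathbf V$ are interior to $K$. Choose $\lambda,\lambda'$ so that $k'=k(1-\lambda)/(1+\lambda')$ is a ratio $j/i$ of positive integers with $i/(i+j)<p$. For small $\xi>0$, the vectors
$$\mathbf A'=\mathbf A^\circ+k'\xi\boldsymbol\omega,\qquad\mathbf V'=\mathbf V^\circ-\xi\boldsymbol\omega$$
lie in $K$, the sum $i\mathbf A'+j\mathbf V'$ is a positive multiple of $\mathbf m$, and
$$\boldsymbol\omega\cdot\mathbf V'<0,\qquad\boldsymbol\omega\cdot\mathbf A'<\varepsilon,\qquad\boldsymbol\omega\cdot\mathbf W<\varepsilon. \tag{6}$$
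By continuity and homogeneity, (6) also holds with $f(\mathbf S)/\|f(\mathbf S)\|$ in place of $\boldsymbol\omega$, for all $\mathbf S$ in some open cone $\mathcal C$ around $\mathbf m$.

The dataset consists of $N$ copies of $x[\mathbf V',\mathbf W]$ followed by $M$ blocks. Each block has $i$ copies of $x[\mathbf V',\mathbf A']$ and $j$ copies of $x[\mathbf V',\mathbf V']$. Consider the periodic sequence $\Delta_0,\Delta_1,\dots$ that arises if every visit is a mistake.

For $1\le t\le N$, the sum $\mathbf S_t$ is a positive multiple of $\mathbf m$. For $n\ge N$, each partial sum $\Delta_N+\dots+\Delta_n$ is a nonnegative multiple of $\mathbf m$ plus a vector of norm at most $i+j$. By summation by parts, $\mathbf S_t-\mathbf S_N$ for $t>N$ is a nonnegative combination of these partial sums, with total weight $\eta_N\le\eta_0$.

Hence, for $t>N$, the vector $\mathbf S_t$ lies within distance $\eta_0(i+j)$ of $\beta_t\mathbf m$ for some $\beta_t\ge\mu\sum_{n<N}\eta_n$. Taking $N$ large, independently of $M$, puts $\mathbf S_t$ in $\mathcal C$ for all $t\ge1$.

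Thus $\mathbf w_t\cdot\mathbf V'\le0$ for all $t$, including $t=0$. By Lemma 1 and induction, every visit is indeed a mistake. By (6), all sizes are at most $\varepsilon$ and all updates $\mathbf V'$ are valid. The invalid rate is therefore at most $(N+Mi)/(N+M(i+j))$, which is below $p$ for large $M$. □

## 6 Related Work and Discussions

The closest work is HFG, from which we take the notions of valid update and beam separability, and the idea of measuring the fraction of invalid updates. Their proof follows Novikoff (1962) and Collins (2002). Crammer and Singer (2003) update on convex combinations of violations. Dror and Reichart (2016) admit non-violations into the combination, but their guarantee requires each combined update to be valid. Theorems 1 and 3 remove the requirement that each update be valid.

Kulesza and Pereira (2007) show that approximate inference can defeat the perceptron on separable data. Xu et al. (2009) give counterexamples and margin conditions for learning with beam search. To our knowledge, neither these papers nor later ones identify a threshold for the frequency of invalid updates, or the training time below it.

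Small invalid updates are familiar from approximate maximum-margin algorithms such as ALMA (Gentile, 2001), which deliberately update on correct predictions of small margin. This corresponds to the range $\varepsilon<\gamma$, where $p^*(\varepsilon)>1$ and every run is finite. Theorem 5 covers $\varepsilon\ge2\gamma$. We do not claim that Theorem 1 is sharp between these ranges.

A tolerance of order $\gamma$ also appears under malicious noise: Long and Servedio (2011) prove such a limit for learners that minimize a convex loss. In our setting nothing is mislabeled, and every update agrees with the separator by the full margin. That correctly labeled data can mislead a learner is also a theme of Larsen et al. (2026), in a statistical model.

Two of our tools have classical relatives. At the maximum of $h$, Lemma 2 follows from Buzano's (1974) extension of the Cauchy–Schwarz inequality. The potential $\rho_t$ adapts the distance to a fixed feasible point used in the relaxation method (Agmon, 1954; Motzkin and Schoenberg, 1954).

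Our results concern the worst case, and the constructions choose their own feature maps. They do not imply that a particular corpus must fail once its invalid fraction exceeds $p^*$.

## 7 Conclusions

On separable data, the requirement that every perceptron update fix a violation can be weakened to a bound $p<2\delta/(R+\delta)$ on the fraction that do not. For $R\ge10\delta$ this threshold cannot be improved, even on beam-separable data, and the worst-case number of updates below it is $U(p,c)$ up to a factor $1-6\delta/R$. When the margin is small, so is the threshold. A low measured percentage of invalid updates is then no guarantee of convergence, which strengthens the case for methods that enforce validity.
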